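\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{\bf A Short Proof of the Excess Risk Bound\\ for Losses without Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Fang, Li and Samorodnitsky bounded the excess risk of the minimizer of Catoni's risk estimate when the losses have only a $p$-th moment, $1<p<2$. We give a self-contained proof that takes about a page. Their moment assumption confines all risks to an interval on which the expected estimating equation is linear up to a constant error, so no roots of auxiliary equations need to be located. What remains is a single Chernoff inequality and a union bound along a chain. The proof improves the constants and removes every restriction on the sample size and the tuning parameter. The same lemmas give their second bound, in terms of the sample distance, without any continuity assumption on the influence function.
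\end{abstract}

\section{Introduction}

When losses are heavy-tailed, one extreme observation can decide which function has the smallest sample average. A natural remedy is to minimize a robust estimate of the risk, such as that of \citet{Cat12}. \citet{FLS} analyzed this procedure for losses of infinite variance. The purpose of this paper is to simplify their analysis.

Let $X,X_1,\dots,X_n$ be i.i.d.\ with values in $\mathcal X$, and let $\F$ be a class of real functions on $\mathcal X$ such that
\begin{equation}\label{eq:moment}
\sup_{f\in\F}\E|f(X)|^p\le v,\qquad p=1+\varepsilon\in(1,2).
\end{equation}
Write $m_f=\E f(X)$ and $m^*=m_{f^*}=\min_{f\in\F}m_f$. Fix $\alpha>0$ and a non-decreasing influence function $\phi$ with
\begin{equation}\label{eq:envelope}
-\log(1-y+C_p|y|^p)\le\phi(y)\le\log(1+y+C_p|y|^p),\qquad y\in\mathbb R,
\end{equation}
where $C_p=\varepsilon^{\varepsilon}(1-\varepsilon^2)^{(1-\varepsilon)/2}/p$ is the constant used by \citet{FLS}. Catoni's estimate $\hat\mu_f$ is any root $\mu$ of
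\[
\sum_{i=1}^n\phi\bigl(\alpha(f(X_i)-\mu)\bigr)=0,
\]
and $\hat f$ minimizes $\hat\mu_f$ over $\F$. We want to bound the excess risk $m_{\hat f}-m^*$.

\medskip
\noindent\textbf{Literature Review}.
Catoni's construction has been used for learning in two ways. The first minimizes the average of the truncated loss $\phi(\alpha f)$ \citep{ZZ,CJLX}. No equation has to be solved there, and an uncentered moment controls the exponential moment directly \citep[Lemma 4.4]{CJLX}.

The second minimizes $\hat\mu_f$. \citet{BJL} introduced it for losses of finite variance; see also \citet{MM} and \citet{LW}. For $p<2$, a single mean was treated by \citet{CJLX} and \citet{BFLS}, and a class of functions by \citet{FLS}. The main result of the last paper is its Theorem 4.2, recalled in \eqref{eq:FLS1} below. All our references to that paper are to the arXiv version. Its proof follows the scheme of \citet{BJL}. It encloses the estimating equation between functions of the form $y\pm(c+c'|y|^p)$ and then estimates their roots, which have no closed form and need not exist. This brings in an auxiliary parameter $h$ and four side conditions. Table~\ref{tab} compares that proof with ours.

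\begin{table}[ht]
\centering\small
\begin{tabular}{p{3.5cm}p{6.5cm}p{4.6cm}}
\toprule
Step & \citet{FLS} & This paper\\
\midrule
Locating $\hat\mu_{f^*}$ & root analysis (Theorem 2.2) & Chernoff bound at one level\\
Returning to the risk & second root analysis (Lemma B.1) & a linear inequality\\
Starting the chain & population root and Lipschitz property of $\phi$ (Lemmas B.2, B.3) & the same Chernoff bound\\
Links of the chain & Bernstein's inequality and an Orlicz-norm maximal inequality (Lemma C.1) & the same Chernoff bound and a union bound\\
Conditions on $n,\alpha$ & four & none\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of the main theorem.}\label{tab}
\end{table}

\medskip
\noindent\textbf{Technical Overview}.
By \eqref{eq:moment}, every risk lies in $I=[-v^{1/p},v^{1/p}]$. We evaluate the estimating equation at one explicit level $\mu_0>m^*$. If $\mu_0\notin I$, every function in $\F$ already satisfies the desired bound. If $\mu_0\in I$, then $\E|f(X)-\mu_0|^p\le2^pv$ for all $f$, so the nonlinear term $|m_f-\mu_0|^p$ never appears. The estimator $\hat f$ can then be handled as directly as a minimizer of truncated losses. This dichotomy is the source of the simplification.

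The other ideas are borrowed. The exponential moment computation is that of \citet{Cat12}, and the use of a deterministic level is due to \citet{BJL}. The use of H\"older continuity to obtain increments of finite variance is due to \citet{FLS}. The chaining is the union-bound argument of \citet{Tal}, as in \citet[Theorem 3.5]{Dir}, and we prove it in full. The proof of the main theorem relies on no cited result.

\medskip
\noindent\textbf{Notations}.
We write $Pg=\E g(X)$ and $P_ng=n^{-1}\sum_ig(X_i)$. For $\delta\in(0,1)$ we set
\[
u=\log(8/\delta),\qquad b=2^pC_p\alpha^{\varepsilon}v,\qquad a=b+\frac{u}{\alpha n}.
\]
Assumptions \eqref{eq:moment} and \eqref{eq:envelope} are in force throughout. As in the earlier papers, roots and minimizers are assumed to exist, and the random quantities considered are assumed measurable.

\medskip
\noindent\textbf{Organization}.
Section~\ref{sec:catoni} treats one function at one level. Section~\ref{sec:risk} reduces the excess risk to a supremum, and Section~\ref{sec:sup} bounds it. Section~\ref{sec:ex} gives two examples that explain our conventions, and Section~\ref{sec:end} concludes. The proofs are in the appendix.

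\section{Catoni's Equation at a Fixed Level}\label{sec:catoni}

Every tail estimate behind the main theorem is an instance of the following form of Chernoff's bound.

\begin{lemma}\label{lem:chernoff}
If $Pe^g<\infty$ and $x>0$, then $\PP\bigl(P_ng\ge P(e^g-1)+x/n\bigr)\le e^{-x}$.
\end{lemma}

Its first consequence is that the estimating equation is nearly linear on $I$.

\begin{lemma}\label{lem:linear}
Let $\mu\in I$, $f\in\F$ and $g_f=\alpha^{-1}\phi(\alpha(f-\mu))$. Then $|Pg_f-(m_f-\mu)|\le b$ and, for each choice of sign,
\[
\PP\bigl(\pm[P_ng_f-(m_f-\mu)]\ge a\bigr)\le e^{-u}.
\]
\end{lemma}

\section{Reducing $m_{\hat f}-m^*$ to a Supremum}\label{sec:risk}

Put $\mu_0=m^*+a$. If $\mu_0>v^{1/p}$, then $m_f-m^*\le a$ for every $f\in\F$, which is stronger than both theorems below. Since $\mu_0\ge m^*\ge-v^{1/p}$, \emph{we may and do assume that $\mu_0\in I$}. From now on,
\[
g_f=\alpha^{-1}\phi(\alpha(f-\mu_0)),\qquad Z_f=(P-P_n)g_f.
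\]

\begin{lemma}\label{lem:reduce}
With probability at least $1-e^{-u}$, we have $P_ng_{\hat f}\le0$ and
\[
m_{\hat f}-m^*\le a+b+\sup_{f\in\F}Z_f.
\]
\end{lemma}

\section{Working with the Supremum}\label{sec:sup}

Let $d$ be a pseudometric on a set $T$, possibly taking the value $\infty$. A sequence $(\mathcal A_k)_{k\ge0}$ of successively finer partitions of $T$ is admissible if $|\mathcal A_k|\le2^{2^k}$ for all $k\ge0$. Let $A_k(t)$ be the cell of $\mathcal A_k$ containing $t$. Following \citet{FLS}, define
\[
\gamma_{\beta,p}(T,d)=\inf_{(\mathcal A_k)}\,\sup_{t\in T}\,\sum_{k\ge0}2^{k/\beta}\bigl(\operatorname{diam}_dA_k(t)\bigr)^{p/2},\qquad\beta=1,2,
\]
where the infimum is over admissible sequences.

\begin{lemma}\label{lem:chain}
Let $\rho_1,\rho_2$ be pseudometrics with $\gamma_{1,p}(T,\rho_1)$ and $\gamma_{2,p}(T,\rho_2)$ finite. Let $(Y_t)_{t\in T}$ have almost surely continuous paths for $\rho_1+\rho_2$. Suppose that $w\ge\log8$ and $z,c_1,c_2\ge0$ satisfy, for all $s,t\in T$ and $x>0$,
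\begin{align}
\PP(Y_t>z)&\le e^{-w},\label{eq:start}\\
\PP\bigl(Y_s-Y_t>c_1x\,\rho_1(s,t)^{p/2}+c_2\sqrt x\,\rho_2(s,t)^{p/2}\bigr)&\le e^{-x}.\label{eq:link}
\end{align}
Then, with probability at least $1-7e^{-w}$,
\[
\sup_{t\in T}Y_t\le z+2c_1w\,\gamma_{1,p}(T,\rho_1)+c_2\sqrt{2w}\,\gamma_{2,p}(T,\rho_2).
\]
\end{lemma}

\subsection{Bound 1: population distances}

Let $d_p(f,f')=(P|f-f'|^p)^{1/p}$, and let $D(f,f')$ be the essential supremum of $|f-f'|$. We understand the exceptional null set to be the same for all pairs $f,f'$. This is automatic if $\F$ is countable or if $D$ is the ordinary supremum distance. Section~\ref{sec:ex} shows that some such convention is needed.

\begin{theorem}\label{thm:main}
Assume that $|\phi(y)-\phi(y')|\le C_{3p}|y-y'|^{p/2}$ for all $y,y'$. For every $n\ge1$, $\alpha>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
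m_{\hat f}-m^*\le4b+\frac{2u}{\alpha n}
+C_{3p}\alpha^{p/2-1}\left(\frac{4u}{n}\gamma_{1,p}(\F,D)+\sqrt{\frac{8u}{n}}\,\gamma_{2,p}(\F,d_p)\right).
\end{equation}
\end{theorem}

\begin{remark}
Put $\ell=\log(2/\delta)$. Under the same hypotheses and its four side conditions, Theorem 4.2 of \citet{FLS} states that, with probability at least $1-2\delta$,
\begin{equation}\label{eq:FLS1}
m_{\hat f}-m^*\le6L_p\Bigl(\frac{b}{h^{\varepsilon}}+\frac{\ell}{\alpha n}\Bigr)
+768(\log2)\,C_{3p}\alpha^{p/2-1}\ell\left(\frac{2\gamma_{1,p}(\F,D)}{3n}+\frac{\gamma_{2,p}(\F,d_p)}{\sqrt n}\right).
\end{equation}
Here $h\in(0,1)$, and $L_p$ is a Lipschitz constant of the influence function. Since \eqref{eq:envelope} forces $\phi'(0)=1$, we have $L_p\ge1$. Also $2<u\le3\ell$, so $\sqrt{8u}\le2u\le6\ell$. Hence \eqref{eq:main} implies \eqref{eq:FLS1} term by term.
\end{remark}

\begin{remark}
The proof never uses that $f^*$ is a minimizer. If $\inf_fm_f$ is not attained, apply it to a fixed $f^*\in\F$ and let $m_{f^*}$ decrease to the infimum. The convention on $D$ can be replaced by the usual assumption that $\sup_fZ_f$ is almost surely a supremum over a fixed countable subclass: apply Lemma~\ref{lem:chain} to that subclass.
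\end{remark}

\subsection{Bound 2: the sample distance}

This subsection is not needed for Theorem~\ref{thm:main}. Let $d_{X,p}(f,f')=(P_n|f-f'|^p)^{1/p}$. Let $\gamma^\circ_{2,p}$ denote $\gamma_{2,p}$ with Talagrand's usual normalization $\mathcal A_0=\{T\}$, so that
\begin{equation}\label{eq:circ}
\gamma^\circ_{2,p}(T,d)\ge\max\bigl\{\gamma_{2,p}(T,d),\,(\operatorname{diam}_dT)^{p/2}\bigr\}.
\end{equation}
Let $\Gamma_\delta$ be the least $c$ such that $\PP(\gamma^\circ_{2,p}(\F,d_{X,p})>c)\le\delta/8$.

\begin{theorem}\label{thm:second}
For every $n\ge1$, $\alpha>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
m_{\hat f}-m^*\le6b+\frac{4u}{\alpha n}+200\,\Gamma_\delta\sqrt{\frac{u}{n\alpha^{2-p}}}.
\]
\end{theorem}

No H\"older condition is needed, because the inequality $P_ng_{\hat f}\le0$ remains true when $\phi$ is replaced by a smaller, smoother function.

\begin{remark}
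Under the H\"older and side conditions, Theorem 4.3 of \citet{FLS} states that, for a universal $K$ and with probability at least $1-2\delta$,
\begin{equation}\label{eq:FLS2}
m_{\hat f}-m^*\le6L_p\Bigl(\frac{b}{h^{\varepsilon}}+\frac{\ell}{\alpha n}\Bigr)
+2K\max\bigl\{\Gamma_\delta,(\operatorname{diam}_{d_p}\F)^{p/2}\bigr\}\sqrt{\frac{\log(8/\delta)}{n\alpha^{2-p}}}.
\end{equation}
This has content only for $\delta<1/2$. In that range $4\log(4/\delta)\le6\ell$ and $\Gamma_{2\delta}\le\Gamma_\delta$, so Theorem~\ref{thm:second} at level $2\delta$ gives \eqref{eq:FLS2} with $K=100$. The normalization $\mathcal A_0=\{T\}$ is not written in that paper, but \eqref{eq:FLS2} is false without it, as we show next.
\end{remark}

\section{Examples on the Two Conventions}\label{sec:ex}

In both examples $X$ is uniform on $[0,1]$ and $\phi(y)=\operatorname{sign}(y)\log(1+|y|+C_p|y|^p)$. We take $\alpha=n^{-1/p}$, $v=4$, $h=1/2$ and $\delta=1/100$. If the complexity terms stay bounded as $n\to\infty$, then the side conditions of \citet{FLS} eventually hold, and the right sides of \eqref{eq:FLS1} and \eqref{eq:FLS2} tend to zero.

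\medskip
\noindent\textbf{A common null set.}
Let $\F$ consist of the constant $1/2$ and the functions $1-\mathbf 1_S$ with $S$ finite. If each pair may have its own null set, then $\F$ has two points up to distance zero, and both functionals are bounded. Yet $\hat f$ vanishes on the sample and has excess risk $1/2$.

\medskip
\noindent\textbf{One initial cell in Bound 2.}
Choose $M\ge1$ with $(n-1)\phi(\alpha)+\phi(\alpha(1-M))<0$. Split an interval $B$ of length $1/(20n)$ into $N\ge M^p$ equal parts $B_j$. Let $\F$ consist of $0$ and the functions $f_j=1-M\mathbf 1_{B_j}$. Then \eqref{eq:moment} holds, $\operatorname{diam}_{d_p}\F\le2$, and $m_{f_j}\ge19/20$.

Except with probability at most $1/800=\delta/8$, at most one observation lies in $B$, so at most one $f_j$ differs from $1$ on the sample. If $\mathcal A_0$ may have two cells, it can isolate that function, and $\mathcal A_1$ can isolate $0$. This would give $\Gamma_\delta\le1$. However, with probability at least $1-e^{-1/20}>2\delta$, some $B_j$ contains an observation. Then $\hat\mu_{f_j}<0$, and the excess risk is at least $19/20$.

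\section{Conclusions}\label{sec:end}

Under a uniform bound on the $p$-th moments, the excess risk of Catoni's minimizer can be controlled through the sign of the estimating equation at one explicit level. This gives the main theorem of \citet{FLS} from Chernoff's inequality and a union bound, for all $n$ and $\alpha$. The argument uses the fact that their hypothesis \eqref{eq:moment} bounds uncentered moments. We do not claim to remove the side conditions from results that assume only a central moment, such as those of \citet{Cat12} and \citet{BJL}.

\appendix

\section{Proofs for Section \ref{sec:catoni}}

\begin{proof}[Proof of Lemma~\ref{lem:chernoff}]
We have $\E e^{nP_ng}=(Pe^g)^n\le e^{nP(e^g-1)}$. Apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Since $|\mu|\le v^{1/p}$, the triangle inequality in $L_p$ gives $P|f-\mu|^p\le2^pv$. Condition \eqref{eq:envelope} says that $e^{\pm\phi(y)}-1\le\pm y+C_p|y|^p$. Taking $y=\alpha(f-\mu)$ and using $t\le e^t-1$, we get
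\[
\pm\alpha Pg_f\le P(e^{\pm\alpha g_f}-1)\le\pm\alpha(m_f-\mu)+\alpha b.
\]
The outer inequality is the first claim. The right-hand inequality and Lemma~\ref{lem:chernoff}, with $g=\pm\alpha g_f$ and $x=u$, give the second.
\end{proof}

\section{Proofs for Section \ref{sec:risk}}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
By Lemma~\ref{lem:linear}, $P_ng_{f^*}<m^*-\mu_0+a=0$ with probability at least $1-e^{-u}$. The left side of the estimating equation is non-increasing in $\mu$. On this event we therefore have $\hat\mu_{\hat f}\le\hat\mu_{f^*}<\mu_0$, and hence $P_ng_{\hat f}\le0$. By Lemma~\ref{lem:linear} again,
\[
m_{\hat f}-\mu_0-b\le Pg_{\hat f}\le Z_{\hat f}.\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:sup}}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
For $j=1,2$, fix $G_j>\gamma_{j,p}(T,\rho_j)$ and an admissible sequence whose sums in the definition of $\gamma_{j,p}(T,\rho_j)$ are at most $G_j$. Let $\mathcal A_k$ be the common refinement of the two $k$-th partitions. It has at most $4^{2^k}$ cells. Choose a point in each cell, and let $t_k$ be the point chosen in $A_k(t)$. For $k\ge1$, the cell $A_k(t)$ determines the pair $(t_k,t_{k-1})$.

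Apply \eqref{eq:start} to every point $t_0$, and \eqref{eq:link} with $x=2^kw$ to every pair $(t_k,t_{k-1})$. Since $4e^{-w}\le1/2$, the exceptional events have total probability at most
\[
\sum_{k\ge0}(4e^{-w})^{2^k}\le4e^{-w}\Bigl(1+\frac12+\frac18+\frac1{16}+\cdots\Bigr)=7e^{-w}.
\]
The diameters of $A_k(t)$ tend to zero, so almost surely $Y_{t_k}\to Y_t$ for all $t$. Both $t_k$ and $t_{k-1}$ lie in $A_{k-1}(t)$. Outside the exceptional events, every $t$ therefore satisfies
\begin{align*}
Y_t&=Y_{t_0}+\sum_{k\ge1}(Y_{t_k}-Y_{t_{k-1}})\\
&\le z+\sum_{k\ge1}\Bigl[c_12^kw\bigl(\operatorname{diam}_{\rho_1}A_{k-1}(t)\bigr)^{p/2}
+c_2\sqrt{2^kw}\,\bigl(\operatorname{diam}_{\rho_2}A_{k-1}(t)\bigr)^{p/2}\Bigr]\\
&\le z+2c_1wG_1+c_2\sqrt{2w}\,G_2.
\end{align*}
Let $G_j$ decrease to $\gamma_{j,p}(T,\rho_j)$ and use the right-continuity of the distribution function of $\sup_tY_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
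We may assume that both functionals are finite. We check the hypotheses of Lemma~\ref{lem:chain} for $Y_f=Z_f$, $\rho_1=D$, $\rho_2=d_p$ and $w=u$. By Lemma~\ref{lem:linear}, \eqref{eq:start} holds with $z=a+b$.

Put $\kappa=C_{3p}\alpha^{p/2-1}$. For $f,f'\in\F$ let $\xi=g_{f'}-g_f$, so that
\[
Z_f-Z_{f'}=(P_n-P)\xi,\qquad|\xi|\le\kappa|f-f'|^{p/2}.
\]
Almost surely, $|Z_f-Z_{f'}|\le2\kappa D(f,f')^{p/2}$ for all pairs, so the paths are continuous. Given $x>0$, set
\[
M=\kappa D(f,f')^{p/2}+\kappa\sqrt{n/x}\;d_p(f,f')^{p/2}.
\]
If $M$ is $0$ or $\infty$, then \eqref{eq:link} is trivial. Otherwise $|\xi/M|\le1$ almost surely and $P(\xi/M)^2\le x/n$. Since $e^y-1\le y+y^2$ for $|y|\le1$, we get $P(e^{\xi/M}-1)\le P\xi/M+x/n$. Lemma~\ref{lem:chernoff} with $g=\xi/M$ now gives
\[
\PP\bigl((P_n-P)\xi\ge2Mx/n\bigr)\le e^{-x}.
\]
This is \eqref{eq:link} with $c_1=2\kappa/n$ and $c_2=2\kappa/\sqrt n$.

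By Lemmas~\ref{lem:reduce} and \ref{lem:chain}, with probability at least $1-8e^{-u}=1-\delta$,
\[
m_{\hat f}-m^*\le2(a+b)+\frac{4\kappa u}{n}\gamma_{1,p}(\F,D)+\kappa\sqrt{\frac{8u}{n}}\,\gamma_{2,p}(\F,d_p),
\]
which is \eqref{eq:main}.
\end{proof}

The proof of the main theorem is now complete. For the second bound we use symmetrization \citep{GZ}, as \citet[Theorem 7]{BJL} do for $p=2$. In place of a symmetrization inequality for tail probabilities, we apply Lemma~\ref{lem:linear} to $\hat f$ on an independent sample.

\begin{proof}[Proof of Theorem~\ref{thm:second}]
We may assume $\Gamma_\delta<\infty$.

\smallskip
\noindent\textit{Step 1: a H\"older minorant.}
Let $q(y)=1-y+2C_p|y|^p$ and $\psi=-\log q$. By \eqref{eq:envelope}, $\psi\le\phi$ and $1-y+C_p|y|^p>0$ for all $y$. Using the latter at $y$, $2y$ and $|y|$ gives, in turn,
\[
q(y)\ge C_p|y|^p,\qquad q(y)\ge1/2,\qquad|y|\le1+C_p|y|^p\le3q(y).
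\]
Hence $|yq'(y)|\le|y|+4C_p|y|^p\le7q(y)$. For $|y|\le1$ we also have $|q'(y)|\le3\le6q(y)$, because $pC_p\le1$. Thus $|\psi'(y)|\le7\min\{1,1/|y|\}\le7|y|^{p/2-1}$. Among intervals of a given length $L$, the integral of the last function is largest on $[-L/2,L/2]$, where it equals $(28/p)(L/2)^{p/2}$. Therefore
\begin{equation}\label{eq:psi}
|\psi(y)-\psi(y')|\le20|y-y'|^{p/2}.
\end{equation}

Put $\tilde g_f=\alpha^{-1}\psi(\alpha(f-\mu_0))\le g_f$. The function $\psi$ satisfies the upper inequality in \eqref{eq:envelope}, and the lower one with $2C_p$ in place of $C_p$. The proof of Lemma~\ref{lem:linear} does not use monotonicity. Its tail bounds thus hold for $\tilde g_f$, with threshold $a$ for the plus sign and $a+b$ for the minus sign.

\smallskip
\noindent\textit{Step 2: an independent sample.}
Let $P_n'$ be the empirical measure of an independent copy $X_1',\dots,X_n'$ of the sample. Each of the following inequalities fails with probability at most $e^{-u}$:
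\[
P_n\tilde g_{\hat f}\le0,\qquad
P_n'\tilde g_{\hat f}\ge m_{\hat f}-m^*-2a-b,\qquad
P_n'\tilde g_{f^*}\le0,\qquad
P_n\tilde g_{f^*}\ge-2a-b.
\]
The first follows from Lemma~\ref{lem:reduce}. The others follow from Step 1, where for the second we condition on the original sample. When all four hold,
\begin{equation}\label{eq:ghost}
m_{\hat f}-m^*\le4a+2b+W,\qquad W=\sup_{f\in\F}(P_n'-P_n)(\tilde g_f-\tilde g_{f^*}).
\end{equation}

\smallskip
\noindent\textit{Step 3: random signs.}
Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of both samples. Set
\[
R_f=\frac1n\sum_{i=1}^n\sigma_i(\tilde g_f-\tilde g_{f^*})(X_i),\qquad
r=100\,\Gamma_\delta\sqrt{\frac{u}{n\alpha^{2-p}}}.
\]
Exchanging $X_i$ and $X_i'$ whenever $\sigma_i=-1$ preserves the law of $W$. After the exchange, $W$ is at most the sum of two variables distributed as $\sup_fR_f$. Hence $\PP(W>2r)\le2\PP(\sup_fR_f>r)$.

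Condition on a sample with $\gamma^\circ_{2,p}(\F,d_{X,p})\le\Gamma_\delta$. By \eqref{eq:psi}, $f\mapsto R_f$ is $d_{X,p}$-continuous. The inequality of \citet{Hoe} states that, for real $y_1,\dots,y_n$ and $x>0$,
\[
\PP\Bigl(\sum_i\sigma_iy_i>\bigl(2x\sum_iy_i^2\bigr)^{1/2}\Bigr)\le e^{-x}.
\]
Together with \eqref{eq:psi}, it gives \eqref{eq:link} for $(R_f)$ with $\rho_1=0$, $c_1=0$, $\rho_2=d_{X,p}$ and $c_2=20\sqrt{2\alpha^{p-2}/n}$. Since $R_{f^*}=0$, \eqref{eq:link} and \eqref{eq:circ} give \eqref{eq:start} with $w=2u$ and $z=c_2\sqrt{2u}\,\Gamma_\delta$. By Lemma~\ref{lem:chain},
\[
\sup_fR_f\le(\sqrt2+2)\,c_2\sqrt u\,\Gamma_\delta\le r,
\]
except with conditional probability at most $7e^{-2u}\le e^{-u}$.

The excluded samples have probability at most $\delta/8=e^{-u}$, so $\PP(W>2r)\le4e^{-u}$. Combining this with \eqref{eq:ghost} gives $m_{\hat f}-m^*\le4a+2b+2r$ with probability at least $1-8e^{-u}=1-\delta$, which is the stated bound.
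\end{proof}

\end{document}
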